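# Stochastic Optimistic Optimization without a Metric or a Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner maximizes a function from $n$ noisy evaluations. If the function is smooth for a semi-metric $\ell$, with near-optimality dimension $d$, then algorithms that know $\ell$ have loss $\tilde O(n^{-1/(d+2)})$. StoSOO and its successors do not use $\ell$, but they need a hierarchical partition whose cells are shaped like its balls. We show that for translation-invariant semi-metrics neither input is necessary. One parameter-free algorithm attains $\tilde O(n^{-1/(d+2)})$ simultaneously for *every* such $\ell$ under which the function is weakly Lipschitz. The balls may be arbitrary symmetric sets, with no convexity, triangle inequality or parametric form. If the function is smooth only at its maximizer and $\ell$ is a doubling quasi-metric, we obtain $\tilde O(n^{-1/(2d+2)})$. Adaptation is then still free for $d=0$, and we prove that it has a polynomial price for $d>0$. Our bounds count evaluations, not running time.

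## 1. Introduction

Let $f:\mathcal X\to[0,1]$ be unknown, with maximum $f^*=f(x^*)$. At time $t$ the learner picks $x_t$ and observes a reward in $[0,1]$ whose conditional mean is $f(x_t)$. After $n$ evaluations it returns a point $x(n)$ and suffers the loss
$$R_n=f^*-f(x(n)).$$
Write $\Delta=f^*-f$ and $\mathcal X_s=\{x:\Delta(x)\le s\}$.

Valko, Carpentier and Munos (2013) asked whether a learner that does not know the smoothness of $f$ can match one tuned to the best semi-metric $\ell$. Their algorithm StoSOO receives a $K$-ary hierarchical partition, and its analysis makes two assumptions.

- **A1.** $\Delta(x)\le\ell(x,x^*)$ for all $x$.
- **A2.** Each cell of depth $h$ lies between two concentric $\ell$-balls of radii $\nu w(h)$ and $w(h)$.

The near-optimality dimension $d$ is the smallest exponent such that $\mathcal X_s$ holds the centers of $O(s^{-d})$ disjoint balls of radius $\nu s/3$. For $d=0$ and geometrically decreasing $w$, StoSOO has loss $\tilde O(n^{-1/2})$.

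Assumption A2 gives the learner much of $\ell$, because it reveals the shapes of the balls at all scales. Only their radii remain unknown. With the wrong shapes, the guarantee for a simple rotated ridge in $\mathbb R^D$ falls from $n^{-1/2}$ to $n^{-2/(D+3)}$ (Section 5.1).

We remove the partition. The learner knows only how to add points, and it competes with all semi-metrics that depend on $x-y$ alone. We prove three results.

1. Under the weak Lipschitz condition used for HOO, not knowing $\ell$ costs only logarithmic factors, for every $d$ (Theorem 1).
2. Under A1 alone, for doubling quasi-metrics, $d$ is at worst doubled. In particular the rate of StoSOO needs no partition (Theorem 2).
3. Under A1 alone, no algorithm can avoid replacing $d$ by essentially $5d/4$ (Theorem 3).

## 2. Background

Zooming (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011) use a known $\ell$. SOO (Munos, 2011), StoSOO and the method of Slivkins (2011) replace it by a known tree. POO (Grill et al., 2015; Shang et al., 2019) and StroquOOL (Bartlett et al., 2019) handle every $d$, measured with respect to that tree.

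| What the learner is given | Algorithms | Loss |
|---|---|---|
| the semi-metric | Zooming, HOO | $\tilde O(n^{-1/(d+2)})$ |
| a partition that fits it | StoSOO ($d=0$), POO, StroquOOL | $\tilde O(n^{-1/(d+2)})$ |
| only the addition of points | **this paper** | $\tilde O(n^{-1/(d+2)})$ |

*Table 1. Rates for weakly Lipschitz functions and invariant semi-metrics.*

Several methods learn part of the geometry. Bull (2015) combines coordinate trees adaptively. Sunkara and Tripathy (2025) learn a partition for multi-index functions, and Dey et al. (2026) treat single-index rewards. Malherbe and Vayatis (2016) and Hashimoto et al. (2018) learn level sets from a prescribed class, the latter with rates governed by a disagreement coefficient. Each of these works fixes a structural model in advance.

We borrow several ideas. Shrinking an active region by local smoothing appears in Minsker (2013) and Wang et al. (2018). Lemma 1 combines the classical trapezoid function (Rudin, 1962, §2.6) with the sampling argument of Bruck and Smolensky (1992). Juditsky and Nemirovski (2009) used convolutions of small Fourier norm to adapt to unknown filters. Our comparison of a selected window with the true ball relies on commutativity, as does the kernel selection rule of Goldenshluger and Lepski (2009).

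## 3. Algorithm

We first take $\mathcal X$ to be a finite abelian group $G$, such as a periodic grid or the hypercube $\mathbb F_2^D$. The bounds depend on $G$ through
$$L=\log(4n|G|/\delta),$$
where $n\ge2$ and $\delta\in(0,1)$ is the allowed failure probability. Section 5 treats continuous domains. For $U\subseteq G$, we write $jU=U+\dots+U$ with $j$ terms.

### 3.1 Assumptions

An *invariant semi-metric* is a symmetric function $\ell\ge0$ with $\ell(x,x)=0$ and $\ell(x+v,y+v)=\ell(x,y)$. It enters only through its balls
$$U_r=\{u:\ell(u,0)\le r\},$$
which can be any nested symmetric sets containing $0$.

**Assumption W (weak Lipschitz).** For a constant $q\ge2$ and the relevant values of $s$,
$$\mathcal X_s+U_s\subseteq\mathcal X_{qs}.\tag{1}$$

Bubeck et al. (2011) assume $\Delta(y)\le\Delta(x)+\max\{\Delta(x),\ell(x,y)\}$. This implies (1) with $q=2$, and so does the Lipschitz condition.

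In the finite setting, we allow $f^*$ to be any upper bound on $f$, provided $\mathcal X_\varepsilon\neq\emptyset$ at the target accuracy $\varepsilon$. This will let us restrict a function to a grid.

### 3.2 Selected-window optimistic optimization

The algorithm, SWOOP, maintains an active set $A$. It samples $A$ and looks for a *window* $W$ whose translates around all the best samples consist mostly of good points. It then keeps each $x$ for which $x+W$ looks good.

A *Fourier set of order $k$* is a set
$$B=\Big\{x\in G:\sum_{i=1}^k\sigma_i\operatorname{Re}\chi_i(x)>0\Big\},$$
where the $\chi_i$ are characters of $G$ and $\sigma_i\in\{-1,1\}$. These sets are symmetric, and there are at most $(2|G|)^k$ of order $k$.

> **Run$(q,r,m)$.** Set $\Lambda=9q^8$ and $A=G$. Repeat the following stage.
>
> 1. Draw a list $T$ of $m$ independent uniform points of $A$. Set $\rho=m/|A|$.
> 2. Evaluate each entry $z$ of $T$ exactly $\lceil2L/r^2\rceil$ times. Let $\hat f(z)$ be its average, and give it the *score* $\hat f(z)-r/2$. Let $Z(s)$ be the list of entries with $\hat f(z)\ge\max_T\hat f-s-r$. Counting with multiplicity, set
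> $$\hat p_s(x,W)=\frac{\#\{z\in Z(s):z\in x+W\}}{\rho|W|}.$$
> 3. Set $s_1=qr$, $s_2=3q^7r$ and $s_3=\Lambda r$. A *window* is a set $W=B+B$, where $B$ is a Fourier set of some order $k$ and $\rho|W|\ge300kL$. Select any window such that
> $$\hat p_{s_2}(z,W)\ge5/6\quad\text{for every }z\in Z(s_1).$$
> Stop if there is none.
> 4. Replace $A$ by $\{x\in G:\hat p_{s_3}(x,W)\ge1/2\}$ and $r$ by $r/\Lambda$.
>
> **SWOOP.** Perform one run for each choice of powers of two $q,1/r,m\in[1,n]$ with $q\ge2$. Share the budget equally and interrupt each run when its share is spent. Return the point with the highest score.

## 4. Analysis

There are far too many semi-metrics for a union bound over their balls. The first lemma replaces each ball by a set with a short description.

**Lemma 1.** *Let $U\subseteq G$ be symmetric with $0\in U$, and let $\lambda=|2U|/|U|$. There is a Fourier set $B$ of order at most $20\lambda L$ such that $U\subseteq B\subseteq3U$.*

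*Proof.* Let $F(x)=|(x+U)\cap2U|/|U|$. Then $F=1$ on $U$ and $F=0$ outside $3U$. Moreover $F=|U|^{-1}\mathbf 1_U*\mathbf 1_{2U}$. With $\hat g(\chi)=\sum_xg(x)\overline{\chi(x)}$, Cauchy–Schwarz and Parseval give
$$\frac1{|G|}\sum_\chi|\hat F(\chi)|\le\frac{\sqrt{|U|\,|2U|}}{|U|}=\sqrt\lambda .$$
Since $F$ is real and even, $F-\frac12=\sum_\chi c_\chi\operatorname{Re}\chi$ with real coefficients, and $\alpha=\sum_\chi|c_\chi|\le\frac32\sqrt\lambda$.

Draw $k=\lceil18\lambda L\rceil$ characters independently with probabilities $|c_\chi|/\alpha$, and attach to each the sign of its coefficient. Each term $\sigma_i\operatorname{Re}\chi_i(x)$ lies in $[-1,1]$ and has mean $(F(x)-\frac12)/\alpha$. This mean is at least $1/(3\sqrt\lambda)$ on $U$ and at most $-1/(3\sqrt\lambda)$ outside $3U$. By Hoeffding's inequality, the resulting Fourier set misclassifies any given such point with probability at most $e^{-k/(18\lambda)}<1/|G|$. Some draw therefore misclassifies none. ∎

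Without a triangle inequality, $\lambda$ can be large. But $B+B$ contains $2U$, so it is at least $\lambda$ times larger than $U$. It receives enough additional samples to pay for its longer description, and $\lambda$ will cancel.

**Lemma 2.** *Let $\xi$ be the event that every completed average is within $r/2$ of its mean, where $r$ is the radius of its stage. Then $\mathbb P(\xi)\ge1-\delta/2$. On $\xi$, every score is at most the value of its point. If also $T$ meets $\mathcal X_{qr}$, then*
$$T\cap\mathcal X_s\subseteq Z(s)\subseteq T\cap\mathcal X_{3s}\qquad(s\ge qr).\tag{2}$$

*Proof.* There are at most $n$ averages. Each fails with probability at most $2e^{-L}$ by the Azuma–Hoeffding inequality. The claim about scores is immediate.

If $T$ meets $\mathcal X_{qr}$, then on $\xi$ we have $f^*-qr-r/2\le\max_T\hat f\le f^*+r/2$. The upper bound gives the first inclusion. The lower bound shows that entries of $Z(s)$ have $\Delta\le s+(q+2)r\le3s$. ∎

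The selected window need not resemble the true ball. The next lemma shows that every window that passes the test is nevertheless safe.

**Lemma 3.** *Consider a stage with $A\supseteq\mathcal X_{\Lambda r}$ and $\mathcal X_r\neq\emptyset$. Suppose that a symmetric set $U\ni0$ satisfies*
$$\mathcal X_s+U\subseteq\mathcal X_{qs}\quad(r\le s\le\Lambda r),\qquad\rho|U|\ge6000L^2.$$
*Outside an event of conditional probability at most $e^{-L}$, the following holds on $\xi$. The list $T$ meets $\mathcal X_{qr}$, a window is selected, and the new active set $A'$ satisfies*
$$A'\supseteq\mathcal X_r,\qquad|A'|\le4|\mathcal X_{3\Lambda r}|.$$

*Proof.* We use three properties of the draw of $T$.

(a) For every $x\in\mathcal X_r$, the list $T$ meets $x+U$.

(b) At most $2\rho|\mathcal X_{3\Lambda r}|$ entries lie in $\mathcal X_{3\Lambda r}$.

(c) For every window $W$, every $x\in G$ and every $s\in\{s_2,3s_2,s_3\}$, the set $S=(x+W)\cap\mathcal X_s\cap A$ satisfies
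$$\big|\#(T\cap S)-\rho|S|\big|\le\rho|W|/6.$$

For $x\in\mathcal X_r$ we have $x+U\subseteq\mathcal X_{qr}\subseteq A$. Hence (a) fails with probability at most $|G|e^{-\rho|U|}$. The same inclusion gives $|\mathcal X_{3\Lambda r}|\ge|U|$, so (b) fails with probability at most $e^{-\rho|U|/3}$ by the Chernoff bound.

Each count in (c) is binomial with mean at most $\rho|W|$. Bernstein's inequality bounds its failure probability by $2e^{-\rho|W|/76}\le2e^{-3.9kL}$. Thus (c) fails with probability at most
$$6|G|\sum_{k\ge1}(2|G|)^ke^{-3.9kL}\le1.5\,e^{-1.9L}.$$
Since $e^L\ge8$, the three bounds sum to at most $e^{-L}$. Assume (a)–(c) and $\xi$. By (a), $T$ meets $\mathcal X_{qr}$, so (2) applies.

*Some window passes.* Take $B$ from Lemma 1, of order $k\le20\lambda L$, and put $W^*=B+B$. Then $2U\subseteq W^*\subseteq6U$ and
$$\rho|W^*|\ge\lambda\rho|U|\ge6000\lambda L^2\ge300kL.$$
So $W^*$ is a window. If $z\in Z(s_1)$, then $z\in\mathcal X_{3qr}$. Six applications of the hypothesis give $z+W^*\subseteq\mathcal X_{s_2}\subseteq A$. By (c) and (2), $\hat p_{s_2}(z,W^*)\ge5/6$.

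*Every window that passes is safe.* Let $W$ pass, and let $x\in\mathcal X_r$. By (a), $T$ has an entry $z=x+u$ with $u\in U$. It lies in $\mathcal X_{qr}$, hence in $Z(s_1)$. The test at $z$, together with (2) and (c), gives
$$|(z+W)\cap\mathcal X_{3s_2}|\ge\tfrac23|W|.$$
Translation by $-u\in U$ maps $z+W$ onto $x+W$, and it maps $\mathcal X_{3s_2}$ into $\mathcal X_{3qs_2}=\mathcal X_{s_3}$. Therefore
$$|(x+W)\cap\mathcal X_{s_3}|\ge\tfrac23|W|.$$
Since $\mathcal X_{s_3}\subseteq A$, (c) and (2) give $\hat p_{s_3}(x,W)\ge1/2$. Thus $x\in A'$.

*The new set is small.* Each entry belongs to $x+W$ for exactly $|W|$ values of $x$. So $\sum_x\hat p_{s_3}(x,W)=\#Z(s_3)/\rho$. By (2) and (b),
$$|A'|\le2\,\#Z(s_3)/\rho\le4|\mathcal X_{3\Lambda r}|.\qquad∎$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $q\in[2,n]$ be a power of two, let $\Lambda=9q^8$, and let $0<\varepsilon\le r_0\le1$. Suppose that some invariant semi-metric satisfies (1) for $\varepsilon\le s\le2\Lambda r_0$, and that*
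$$|G|\le N|U_{r_0}|,\qquad|\mathcal X_{3\Lambda^2r}|\le N|U_r|\quad(\varepsilon\le r\le r_0).\tag{3}$$
*If $n\ge cNL^6/\varepsilon^2$, then with probability at least $1-\delta$, SWOOP has*
$$R_n\le(q+1)\Lambda\,\varepsilon .$$

*Proof.* Consider the run with this $q$, with initial radius in $[r_0,2r_0)$, and with $24000NL^2\le m<48000NL^2$. Its stages of radius at least $\varepsilon$ use $O(mL/\varepsilon^2)$ evaluations in total. There are $O(L^3)$ runs. For large enough $c$, this run is therefore among them and can afford all these stages.

We claim that each such stage starts with $A\supseteq\mathcal X_{\Lambda r}$ and $|A|\le4N|U_r|$. This holds initially by (3). Whenever it holds, $\rho|U_r|\ge6000L^2$, so Lemma 3 applies with $U=U_r$. At the next radius $r'=r/\Lambda$ we obtain $A'\supseteq\mathcal X_{\Lambda r'}$ and, if $r'\ge\varepsilon$,
$$|A'|\le4|\mathcal X_{3\Lambda^2r'}|\le4N|U_{r'}|.$$
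The total failure probability is at most $\delta/2+ne^{-L}\le3\delta/4$.

The last of these stages has $r<\Lambda\varepsilon$ and evaluates a point of $\mathcal X_{qr}$. That point scores at least $f^*-(q+1)r$. The returned point scores at least as much, and its value is at least its score. ∎

The factor $N/\varepsilon^2$ is necessary even when $\ell$ is known. Indeed, $|G|=N$ and $U_r=\{0\}$ give the $N$-armed bandit problem.

The same stages also control cumulative regret.

**Corollary 1.** *Suppose that (1) and (3) hold as in Theorem 1, and that the learner knows $q,r_0,\varepsilon,N$ but not $\ell$. There is a strategy such that, with probability at least $1-\delta$,*
$$\sum_{t\le n}\Delta(x_t)\le c_q\big(NL^3/\varepsilon+n\varepsilon\big),$$
*where $c_q$ depends only on $q$.*

*Proof.* Perform only the stages used in the proof of Theorem 1, then play the best-scoring point. Stop whenever the horizon is reached.

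In step 2, evaluate the entries in passes. After pass $i$, discard any entry whose average is more than $\Lambda r+2\sqrt{L/i}$ below the best one. Except with probability $2n^2e^{-2L}\le\delta/8$, all running averages have error at most $\sqrt{L/i}$. Then no entry in $\mathcal X_{\Lambda r}$ is discarded. Hence (2) still holds for $s\le\Lambda r$, which is all that Lemma 3 uses.

An entry with $\Delta\ge4\Lambda r$ is discarded once $\sqrt{L/i}<\Delta/8$. Any other entry is evaluated $O(L/r^2)$ times. So each entry costs at most $c_qL/r$. Sum over the $m$ entries and the geometrically decreasing radii. The final point costs at most $(q+1)\Lambda\varepsilon$ per round. ∎

For $N=O(\varepsilon^{-d})$ and $\varepsilon=n^{-1/(d+2)}$, this is the regret $\tilde O(n^{(d+1)/(d+2)})$ of HOO. Here some prior knowledge of the rate is unavoidable (Locatelli and Carpentier, 2018).

## 5. The important case of continuous domains

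Let $\mathcal X=(\mathbb R/\mathbb Z)^D$ with Lebesgue measure $\mu$, and let $f$ and $\ell$ be measurable. Call $\ell$ *Hölder* if $\ell(u,0)=O(\|u\|^\beta)$ for some unknown $\beta>0$. This condition serves only to discretize.

**Definition 1.** The *volume dimension* of $(f,\ell)$ is at most $d$ if, for every $b\ge1$, we have $\mu(\mathcal X_{br})=O(r^{-d}\mu(U_r))$ as $r\to0$.

The assumptions of the tuned algorithms imply this bound. Suppose that (1) holds with $q=2$, that *some* $K$-ary partition satisfies A2 with geometric $w$, and that the near-optimality dimension is $d$. A cell of depth $h$ that meets $\mathcal X_{w(h)}$ has its center in $\mathcal X_{3w(h)}$. So there are $O(w(h)^{-d})$ such cells. Take the largest $h$ with $w(h)\ge br$. A bounded number of further splits divides each of these cells into pieces contained in balls of radius $r$. The volume dimension is therefore at most $d$.

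**Corollary 2.** *Run SWOOP with $\delta=1/n$ on the grid $G$ of mesh $1/J$, where $J=\lceil e^{\log^2n}\rceil$. Let $\ell$ be any invariant Hölder semi-metric that satisfies (1) for all small $s$, with some constant $q_0$. If the volume dimension is at most $d$, then*
$$\mathbb E R_n=\tilde O\big(n^{-1/(d+2)}\big).$$

*Proof.* Let $V=[-\frac1{2J},\frac1{2J}]^D$. Its translates by $G$ tile the torus up to null sets, and $V\subseteq U_{1/n}$ for large $n$. On $G$, use the balls $U'_r=(U_r+V)\cap G$. For small $s\ge1/n$,
$$\mathcal X_s+U'_s\subseteq\mathcal X_{q_0^2s},\qquad\frac{|U'_s|}{|G|}\ge\mu(U_s),\qquad\frac{|\mathcal X_s\cap G|}{|G|}\le\mu(\mathcal X_{q_0s}).$$
The first relation uses (1) twice. The second follows from $U_s\subseteq U'_s+V$. The third follows from $(\mathcal X_s\cap G)+V\subseteq\mathcal X_{q_0s}$. Since $\mathcal X_{1/n}$ is nonempty, $G$ also meets $\mathcal X_{q_0/n}$.

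Apply Theorem 1 with a power of two $q\ge q_0^2$, a small fixed $r_0$, and $N=O(\varepsilon^{-d})$. Here $L=O(D\log^2n)$, and $\varepsilon$ may be a large constant times $(L^6/n)^{1/(d+2)}$. ∎

Periodicity can be dropped for *quasi-metrics*, which satisfy $U_r+U_r\subseteq U_{q_0r}$ for some constant $q_0$. The near-optimal sets may touch the boundary.

**Corollary 3.** *Let $\mathcal X\subseteq[0,\frac14]^D$ contain a maximizer of $f$ in its interior. Let $\ell$ be an invariant Hölder quasi-metric on $\mathbb R^D$ with $(\mathcal X_s+U_s)\cap\mathcal X\subseteq\mathcal X_{q_0s}$ for small $s$. Suppose that the volume dimension, computed with $U_r\cap[-\frac14,\frac14]^D$, is at most $d$. Then one algorithm, independent of $\ell$, has $\mathbb ER_n=\tilde O(n^{-1/(d+2)})$.*

*Proof.* Put $\tau=1/\log^2n$ and $\phi(x)=\exp(-\operatorname{dist}_\infty(x,\mathcal X^c)/\tau)$. On the torus, let $\tilde f=(1+f-\phi)/2$ on $\mathcal X$ and $\tilde f=0$ elsewhere. Its rewards can be simulated from those of $f$. Relative to $(1+f^*)/2$, its gap $\tilde\Delta$ equals $(\Delta+\phi)/2$ on $\mathcal X$ and is at least $1/2$ elsewhere. At the interior maximizer, $\tilde\Delta\le1/n$ for large $n$.

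Let $\tilde U_s=U_s\cap[-\tau,\tau]^D$. If $\tilde\Delta(x)\le s<1/6$, then $\phi(x)<1/e$, so $x+\tilde U_s\subseteq\mathcal X$. Such a move multiplies $\phi$ by at most $e$. Hence $\tilde f$ satisfies (1) for small $s$, with constant $q_0+e$.

Some cube of side $\tau$ contains a fraction at least $\tau^D$ of $U_{s/q_0}\cap[-\frac14,\frac14]^D$. Subtracting one point of this portion places all of it inside $\tilde U_s$. The proof of Corollary 2 now applies with $N=O(\tau^{-D}\varepsilon^{-d})$. ∎

### 5.1 Examples

**A ridge in an unknown direction.** On a small cube around $x^*$, let $f=1-\ell(\cdot,x^*)$ with
$$\ell(x,y)=\max\{|\langle a,x-y\rangle|,\ \|x-y\|^2\},$$
where no coordinate of $a$ is zero. Corollary 3 gives $\tilde O(n^{-1/2})$. An axis-parallel box inside $\mathcal X_r$ has volume $O(r^D)$, whereas $\mu(\mathcal X_r)\asymp r^{(D+1)/2}$. A partition into congruent axis-parallel boxes thus has near-optimality dimension at least $(D-1)/2$. With it, the guarantees of POO and StroquOOL are no better than $n^{-2/(D+3)}$.

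**Hidden linear structure.** Let $f=g\circ\pi$, where $\pi:G\to G'$ is an unknown surjective homomorphism. Pulling back a semi-metric for $g$ preserves (1) and (3). So $f$ is optimized at the tuned rate of $g$, up to a polynomial in $L$. This covers unknown relevant coordinates, hidden periods and unknown linear encodings of the leaves of a tree.

**Invariance cannot be omitted.** For distinct $x,y\in\mathbb F_2^D$, let $\ell_0(x,y)=2^{-i/\beta}$, where $i$ is the length of their common prefix. For a bijection $\pi$, the function $1-\ell_0(\pi(x),0)$ is Lipschitz with $d=0$ for the metric $\ell_0(\pi(x),\pi(y))$. If $\pi$ is affine, Theorem 1 gives loss $O_\beta(L^3/\sqrt n)$. If $\pi$ is uniformly random, the queries and output of any algorithm meet $\mathcal X_r$ with probability at most $(n+1)\max\{r^\beta,2^{-D}\}$. For large $D$ the loss is then $\Omega(n^{-1/\beta})$, and $\beta$ is arbitrary.

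## 6. Smoothness at the optimum only

When a suitable partition is given, A1 suffices for the rate $n^{-1/(d+2)}$. We now show that without a partition this remains true for $d=0$ and fails for $d>0$.

### 6.1 An upper bound

Modify SWOOP as follows. Runs start at $r=1$ and are indexed by powers of two $q,m,p,k\le n$. Steps 3 and 4 are replaced by one step.

> Let $Z=Z(qr)$. Call a Fourier set $B$ of order at most $k$ *admissible* if $Z$ has no $p+1$ entries whose pairwise differences all lie outside $B$. Select an admissible $B$ that minimizes $|Z+B|$, or stop if there is none. Replace $A$ by $Z+B$ and $r$ by $r/q$.

**Theorem 2.** *Let $q\in[2,n]$ be a power of two. Suppose that an invariant semi-metric and a point $x^*\in G$ satisfy, for all $r\ge\varepsilon$:*

1. *$x^*+U_r\subseteq\mathcal X_r$;*
2. *$2U_r\subseteq U_{qr}$ and $|U_{qr}|\le\kappa|U_r|$;*
3. *$\mathcal X_{3q^2r}$ has at most $N$ points at pairwise distance greater than $r$.*

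*If $n\ge c\kappa^5N^2L^7/\varepsilon^2$ for a large absolute constant $c$, then the modified algorithm has $R_n\le2q^3\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Assume $q^2\varepsilon\le1$, since otherwise the claim is trivial. Take the smallest powers of two with $p\ge N$, $k\ge20\kappa L$ and $m\ge40pkLN\kappa^4$. There are $O(L^4)$ runs, so this run can afford all its stages with $r\ge q^2\varepsilon$. We show that each of them starts with
$$A\supseteq x^*+U_r,\qquad|A|\le N|U_{q^2r}|.\tag{4}$$
This holds for $r=1$, because condition 3 covers $G$ by $N$ balls of radius $1$.

Assume (4), and put $U=U_{r/q^2}$ and $U^+=U_{r/q}$. Then $2U\subseteq U^+$ and $\rho|U|\ge40pkL$. Call $B$ *thick* if $|B\cap U^+|\ge|U|/(2p)$, and *thin* otherwise.

Fix a thin $B$ and scan $T$ in order. Keep an entry if it lies in $x^*+U$ and its differences with all previously kept entries lie outside $B$. While at most $p$ entries have been kept, at least $|U|/2$ points remain eligible. By comparison with a binomial variable of mean $\rho|U|/2$, we keep more than $p$ entries except with probability $e^{-2.5kL}$.

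Fix a thick $B$ and a point $x\in x^*+U^+$. The set $x+(B\cap U^+)$ lies in $x^*+U_r\subseteq A\cap\mathcal X_r$. The list $T$ misses it with probability at most $e^{-20kL}$.

There are at most $e^{kL}$ Fourier sets of order at most $k$. Except with probability $e^{-L}$, all the events above therefore occur and $T$ meets $x^*+U$. On $\xi$, (2) then shows that no thin set is admissible. It also shows that $x^*+U^+\subseteq Z+B$ for every thick $B$.

By Lemma 1, some Fourier set $B^*$ of order at most $k$ satisfies $U^+\subseteq B^*\subseteq3U^+$. Since $Z\subseteq\mathcal X_{3qr}$, condition 3 at radius $r/q$ shows that $B^*$ is admissible. It also covers $Z$ by $N$ translates of $U^+$. The selected set $B$ is thus thick and satisfies
$$|Z+B|\le|Z+B^*|\le N|4U^+|\le N|U_{qr}|.$$
This proves (4) for the next stage.

The last stage has $r<q^3\varepsilon$ and produces a score of at least $f^*-2r$. We conclude as in Theorem 1. ∎

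**Corollary 4.** *On the torus, let $\ell$ be an invariant Hölder quasi-metric with $\mu(U_{2r})=O(\mu(U_r))$. If A1 holds and the near-optimality dimension is $d$, then the modified algorithm, run on the grid of Corollary 2, has $\mathbb ER_n=\tilde O(n^{-1/(2d+2)})$.*

*Proof.* Take a power of two $q\ge\max\{2,q_0\}$ and restrict $q\ell$ to $G$. For large $n$, condition 1 holds at the grid point nearest to $x^*$. Whenever $V\subseteq U_{r/q}$, we have
$$\mu(U_{r/q})\le|U_r\cap G|/|G|\le\mu(U_{qr}),$$
which gives condition 2. For a doubling quasi-metric, changing the radius by a constant factor changes packing numbers by at most a constant factor. So condition 3 holds with $N=O(\varepsilon^{-d})$, and Theorem 2 applies. ∎

All scores are valid lower bounds on $\xi$. Giving half the budget to each version therefore yields one algorithm with both guarantees.

### 6.2 A lower bound

**Theorem 3.** *Fix $d>0$ and $0<\eta\le1/d$. For every $n$ there are a hypercube $G$ with $\log|G|=O(\log n)$ and a family of pairs $(f,\ell)$ with these properties:*

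- *$\ell$ is an invariant ultrametric whose balls form a binary hierarchical partition, with radii proportional to $2^{-\eta h}$;*
- *A1 holds;*
- *for $b\ge1$ and $0<r\le1$, the set $\mathcal X_{br}$ meets at most $2b^{1/\eta}r^{-d}$ balls of radius $r$.*

*With Bernoulli rewards, every algorithm has, on some member of the family,*
$$\mathbb ER_n\ge c_{d,\eta}\;n^{-\frac{1+\eta d/4}{2+5d/4}},\qquad c_{d,\eta}>0.$$

Given the partition, depth-by-depth elimination keeps $O(r^{-d})$ cells of radius $r$ and evaluates each $\tilde O(r^{-2})$ times. Its loss is $\tilde O(n^{-1/(d+2)})$ throughout the family. For small $\eta$, Theorem 3 therefore gives a polynomial separation.

*Proof.* We construct a small set that contains, for each outside point, the whole remainder of a subspace through that point. This Nikodym-type set is in the spirit of the missing-digit construction of Kopparty et al. (2011).

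*The set.* Let $G=\mathbb F_2^{5j}$ and $N=16^j$, with $j\ge1$. Write $\odot$ for the coordinatewise product and $|a|$ for the Hamming weight. For a subspace $C$ of dimension $j$, let
$$E=\{y:y\odot a=0\text{ for some nonzero }a\in C\}.$$
If $C$ is uniformly random, each nonzero $a$ belongs to it with probability at most $2^{-4j}$. Hence
$$\mathbb E|E|\le2^{-4j}\sum_a2^{5j-|a|}=(243/16)^j\le N.$$
Fix $C$ with $|E|\le N$.

For $\theta\notin E$, the map $a\mapsto\theta\odot a$ is injective on $C$. So $H_j=\theta\odot C$ has dimension $j$. Since $(\theta+\theta\odot a)\odot a=0$,
$$(\theta+H_j)\setminus\{\theta\}\subseteq E.\tag{5}$$
Extend $H_j$ to a chain of subspaces $H_0\subset\dots\subset H_{5j}=G$ with $\dim H_i=i$.

*The instances.* Put $\sigma=N^{-1/d}/4$ and $\varepsilon=2^{-\eta j}\sigma$. For $x\ne y$, let $\ell_\theta(x,y)=2^{\eta i}\varepsilon$, where $i$ is least with $x-y\in H_i$. Define
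$$f_\theta(x)=\begin{cases}\frac12+\sigma&x=\theta,\\ \frac12+\sigma-\varepsilon&x\in E,\\ \frac12&\text{otherwise.}\end{cases}$$
By (5), A1 holds on $\theta+H_j$. Elsewhere it holds because $\ell_\theta(x,\theta)\ge\sigma$.

If $br<\sigma$, then $|\mathcal X_{br}|\le N+1\le2r^{-d}$. If $br\ge\sigma$, we use $1/\eta\ge d$ to bound the number of all balls of radius $r$ by
$$\max\{1,\,2N(\sigma/r)^{1/\eta}\}\le2b^{1/\eta}r^{-d}.$$

*The loss.* Let $f_0$ equal $\frac12+\sigma-\varepsilon$ on $E$ and $\frac12$ elsewhere. It differs from $f_\theta$ only at $\theta$, where the Kullback–Leibler divergence is at most $4\sigma^2$. There are at least $|G|/2$ choices of $\theta$. Under $f_0$, an average $\theta$ is thus evaluated at most $2n/|G|$ times and returned with probability at most $2/|G|$.

By the chain rule and the inequalities of Pinsker and Jensen, the average probability of returning $\theta$ under $f_\theta$ is at most
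$$\frac2{|G|}+\sqrt{\frac{4n\sigma^2}{|G|}}.$$
This is below $1/2$ when $n\le|G|/(64\sigma^2)=N^{5/4+2/d}/4$. Choose the smallest such $j$. Some instance then has expected loss at least $\varepsilon/2=N^{-1/d-\eta/4}/8$, which is the stated bound. ∎

## 7. Conclusion

For weakly Lipschitz functions, knowing the best translation-invariant semi-metric, or a partition that fits it, saves only logarithmic factors in the number of evaluations. Under smoothness at the optimum alone, the same holds for doubling quasi-metrics when $d=0$, and it fails when $d>0$.

Several questions remain. Under A1, the worst-case effective dimension lies between $5d/4$ and $2d$, and our lower bound is proved only on the hypercube. Corollary 3 needs an interior maximizer. Finally, the constants are large and the window is found by exhaustive search, so a computationally efficient method with the same guarantee is still missing.
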